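# A SHORT CONVERGENCE PROOF FOR THE MINIMIZERS OF THE MULTIPLICATIVE PENALTY FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a linear program with a strictly feasible point and a nonempty bounded set of optimum solutions. Imai [6] proved that, as the lower bound in the multiplicative penalty function rises to the optimum value, the minimizer of the function and an associated dual solution converge to optimum solutions. We give a short, self-contained proof that allows arbitrary degeneracy. The differences between points of the trajectory have finitely many sign patterns, and one inequality for each pattern yields the Cauchy criterion. The same lemma serves for both problems and gives a linear error bound. Under the same assumptions we recover Imai's duality between penalty functions, identify the limits, and verify the limit formula that he conjectured for problems with both primal and dual degeneracy.

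## Introduction

Among the interior methods that followed Karmarkar's algorithm [8] is the method of Iri and Imai [7], which minimizes a multiplicative penalty function built from the optimum value of the linear program. Imai [6] adapted it to the case where only a lower bound $t$ for that value is available. He showed that the minimizer $x(t)$ determines a dual feasible solution $y(t)$, which minimizes a penalty function of the dual problem. His main convergence theorem [6, Theorem 2.2] says that $x(t)$ and $y(t)$ tend to optimum solutions as $t$ rises to the optimum value.

The convergence of the objective values is easy. The difficulty is to exclude oscillation along an optimum face of positive dimension. In [6] this is done by passing to an auxiliary parametric problem, selecting independent active constraints, changing coordinates and proving a Jacobian nonsingular. The dual statement is then reduced to the primal one through a canonical form.

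The points $x(t)$, $y(t)$ lie on what is now called the central path, whose limit was studied by McLinden [9], Megiddo [10], and Adler and Monteiro [1]. Güler, Roos, Terlaky and Vial [4] gave an elementary treatment. The simplest earlier proof known to us is the textbook one; see [12], and [2, Section 3] for a recent account. It bounds the path, extracts a cluster point, proves that point strictly complementary, shows that it maximizes a product of slacks over the optimum face, and concludes from the uniqueness of that maximizer. Another route uses algebraic geometry and extends to semidefinite programs [5].

In this paper we replace those five steps by one inequality (Lemma 2.1). For positive vectors $z,z'$, the vectors $z-z'$ and $1/z'-1/z$ have the same signs. On the trajectory, the inner product of the second vector with any chord is a fixed multiple of the change in objective value along that chord. A single chord therefore bounds all chords with its sign pattern, and there are only finitely many patterns. The argument needs no prior boundedness or continuity of the trajectory, no subsequence, and no information about the optimum face. It also gives a linear rate, which is known for the central path from finer analyses [1, 3].

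The closest idea known to us is the use of sign patterns by Stewart [14] and O'Leary [11] to bound scaled projections. Our chord estimate could be derived from their bound, so what we offer as new is the direct proof and its use to establish convergence. None of the cited results is used in the proofs.

Sections 1 and 2 contain the whole proof of Imai's theorem, followed by his duality. Section 3 identifies the limits, and section 4 treats the conjecture stated after [6, Theorem 7.2].

## 1. The Problem and Its Penalty Function

This section fixes the assumptions and shows that the penalty function has a minimum. Let $A$ be a real $m\times n$ matrix, $b\in\mathbf R^m$ and $c\in\mathbf R^n$. The primal and dual problems are

$$\text{minimize } c^{\mathrm T}x\quad\text{s.t.}\quad a(x)\equiv Ax-b\ge 0, \tag{P}$$

$$\text{maximize } b^{\mathrm T}y\quad\text{s.t.}\quad A^{\mathrm T}y=c,\quad y\ge 0. \tag{D}$$

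Throughout the paper we make two assumptions, both of which are among those of [6].

(i) The set $X^\circ=\{x\mid a_i(x)>0\ (i=1,\dots,m)\}$ is nonempty.

(ii) The set $\widehat X$ of optimum solutions of (P) is nonempty and bounded.

Let $v$ be the optimum value of (P). For $t<v$, the multiplicative penalty function is

$$F(x,t)=(c^{\mathrm T}x-t)^{m+1}\Big/\prod_{i=1}^m a_i(x)\qquad(x\in X^\circ).$$

Our $t$ and $v$ are the $c_0$ and $\hat c_0$ of [6]. For a positive vector $z$, we write $z^{-1}$ for the vector with components $1/z_i$. All norms are $\ell_1$ norms.

Whenever $A^{\mathrm T}y=c$, we have

$$a(x)^{\mathrm T}y=c^{\mathrm T}x-b^{\mathrm T}y. \tag{1.1}$$

In particular, $b^{\mathrm T}y\le v$ for every $y$ feasible to (D). We also have

$$Ah\ge0,\quad c^{\mathrm T}h\le 0\quad\Longrightarrow\quad h=0, \tag{1.2}$$

since otherwise $\widehat X$ would contain a ray with direction $h$. If $Ah=0$, then (1.2) applies to $h$ or to $-h$, so $A$ is injective.

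The next proof uses a projective substitution of the kind familiar from [8].

**Lemma 1.1.** For each $t<v$, the function $F(\cdot,t)$ attains its minimum on $X^\circ$.

**Proof:** Consider the polyhedron

$$Q=\{(h,\theta)\mid Ah\ge\theta b,\ \theta\ge0,\ c^{\mathrm T}h-t\theta=1\}.$$

The direction $(h,\theta)$ of a ray in $Q$ would satisfy $Ah\ge\theta b$, $\theta\ge0$ and $c^{\mathrm T}h=t\theta$. If $\theta>0$, then $h/\theta$ is feasible with value $t<v$, which is impossible. If $\theta=0$, then $h=0$ by (1.2). Thus $Q$ contains no ray and is compact.

The map $x\mapsto(x,1)/(c^{\mathrm T}x-t)$ takes $X^\circ$ onto the part of $Q$ where the polynomial $\theta\prod_i(Ah-\theta b)_i$ is positive, and the value of the polynomial at the image of $x$ is $1/F(x,t)$. Its maximum on $Q$ is positive by (i), and so gives a minimum of $F(\cdot,t)$. □

## 2. Convergence of the Minimizers and Duality

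For $t<v$, let $x(t)$ be a minimizer of $F(\cdot,t)$, and put

$$s(t)=a(x(t)),\qquad \mu(t)=\frac{c^{\mathrm T}x(t)-t}{m+1}>0,\qquad y(t)=\mu(t)\,s(t)^{-1}.$$

We begin with the facts for fixed $t$, which are Lemma 2.1 and Theorem 2.1 of [6]. The computation of the dual solution is Imai's.

**Theorem 2.1.** For $t<v$, the minimizer $x(t)$ is unique, $y(t)$ is feasible to (D), and

$$b^{\mathrm T}y(t)=t+\mu(t)\le v\le t+(m+1)\mu(t)=c^{\mathrm T}x(t). \tag{2.1}$$

Consequently,

$$0\le c^{\mathrm T}x(t)-v\le m(v-t),\qquad 0\le v-b^{\mathrm T}y(t)\le v-t. \tag{2.2}$$

**Proof:** The gradient of $\log F(\cdot,t)$ at $x(t)$ is $c/\mu(t)-A^{\mathrm T}s(t)^{-1}$. It vanishes, so $A^{\mathrm T}y(t)=c$. By (1.1), $c^{\mathrm T}x(t)-b^{\mathrm T}y(t)=m\mu(t)$. This gives (2.1), hence $0<\mu(t)\le v-t$ and (2.2).

Now insert $y(t)$, respectively $x(t)$, in (1.1) and divide by $\mu(t)$. For every $x$, and every $y$ with $A^{\mathrm T}y=c$, we get

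$$a(x)^{\mathrm T}s(t)^{-1}=\frac{c^{\mathrm T}x-b^{\mathrm T}y(t)}{\mu(t)},\qquad y^{\mathrm T}y(t)^{-1}=\frac{c^{\mathrm T}x(t)-b^{\mathrm T}y}{\mu(t)}. \tag{2.3}$$

For $x\in X^\circ$ and $r_i=a_i(x)/s_i(t)$, the first identity reads $c^{\mathrm T}x-t=\mu(t)(1+\sum_i r_i)$. The arithmetic-geometric mean inequality for $1,r_1,\dots,r_m$ gives

$$\frac{F(x,t)}{F(x(t),t)}=\Big(\frac{1+\sum_i r_i}{m+1}\Big)^{m+1}\Big/\prod_i r_i\ \ge\ 1, \tag{2.4}$$

with equality only if every $r_i=1$. As $A$ is injective, equality forces $x=x(t)$. □

The following lemma turns convergence of values into convergence of points. The *sign pattern* of a vector is the list of the signs $+,0,-$ of its components.

**Lemma 2.1.** Let positive vectors $z(t)\in\mathbf R^m$ and real numbers $f(t)$, $\alpha(t)$ be given for $t$ in an arbitrary set. Suppose that

$$(z(t)-z(u))^{\mathrm T}z(p)^{-1}=\alpha(p)\,(f(t)-f(u))\qquad\text{for all }t,u,p.$$

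Then there is a constant $K$ such that $\|z(t)-z(u)\|\le K|f(t)-f(u)|$ for all $t,u$.

**Proof:** There are finitely many sign patterns, so it suffices to treat the pairs $(t,u)$ for which $z(t)-z(u)$ has one given nonzero pattern. Fix one such pair $(p,q)$. The vector $w=z(q)^{-1}-z(p)^{-1}$ has that pattern too. If $\delta$ is the smallest nonzero $|w_i|$, then every such pair $(t,u)$ satisfies

$$\delta\,\|z(t)-z(u)\|\le (z(t)-z(u))^{\mathrm T}w=(\alpha(q)-\alpha(p))\,(f(t)-f(u)).\qquad\square$$

We now obtain [6, Theorem 2.2], together with an error bound.

**Theorem 2.2.** Under (i) and (ii), as $t\uparrow v$, $x(t)$ converges to an optimum solution $x^*$ of (P) and $y(t)$ converges to an optimum solution $y^*$ of (D). Moreover, for a constant $C$ depending only on $A,b,c$,

$$\|x(t)-x^*\|+\|y(t)-y^*\|\le C(v-t)\qquad(t<v). \tag{2.5}$$

**Proof:** By (2.3), Lemma 2.1 applies to each of the triples

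$$(z(t),f(t),\alpha(t))=\big(s(t),\ c^{\mathrm T}x(t),\ 1/\mu(t)\big)\quad\text{and}\quad\big(y(t),\ b^{\mathrm T}y(t),\ -1/\mu(t)\big).$$

In both cases (2.2) gives $|f(t)-f(u)|\le m(v-t)$ for $t\le u<v$. Since $A$ is injective, there is a constant $C$ with

$$\|x(t)-x(u)\|+\|y(t)-y(u)\|\le C(v-t)\qquad(t\le u<v).$$

By the Cauchy criterion the limits exist, and they satisfy (2.5). They are feasible, and both have objective value $v$ by (2.2). Hence both are optimum. □

This completes the proof of the main theorem. The duality between penalty functions, on which the proof in [6] depends, was not needed, but it also follows from (2.3). For $\beta>v$, define

$$G(y,\beta)=(\beta-b^{\mathrm T}y)^{m+1}\Big/\prod_{i=1}^m y_i\qquad(A^{\mathrm T}y=c,\ y>0).$$

**Theorem 2.3.** For every $\beta>v$, the function $G(\cdot,\beta)$ has a unique minimizer. If $t<v$ and $\beta=t+(m+2)\mu(t)$, then $\beta>v$ and the minimizer is $y(t)$.

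**Proof:** Problem (D) has positive feasible points, and by Theorem 2.2 it attains the optimum value $v$. Its optimum solutions form a bounded set, since they satisfy $a(x^0)^{\mathrm T}y=c^{\mathrm T}x^0-v$ for a fixed $x^0\in X^\circ$. So (D), written as a minimization in coordinates on the affine space $A^{\mathrm T}y=c$, satisfies (i) and (ii). Lemma 1.1 and Theorem 2.1 give the first assertion, which is trivial if that space is a point.

For the second, $\beta=c^{\mathrm T}x(t)+\mu(t)>v$. With $r_i=y_i/y_i(t)$, the second identity of (2.3) reads $\beta-b^{\mathrm T}y=\mu(t)(1+\sum_i r_i)$. Thus $G(y,\beta)/G(y(t),\beta)$ equals the middle expression of (2.4), which is at least 1. □

When (P) is in canonical form, the first $n$ components of $y$ are the slacks of the dual inequalities. Eliminating them turns $G$ into the function of [6, Theorem 2.3].

## 3. The Limits as Analytic Centres

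The proof in [6] also describes $x^*$: it is the analytic centre of $\widehat X$ in the sense of Sonnevend [13]. We recover this description and its dual counterpart by the standard central path computation [2, 12], for which we claim no novelty.

Let $I$ be the set of indices $i$ such that $a_i$ vanishes on all of $\widehat X$. Let $l=|I|$, and let $\widehat Y$ be the set of optimum solutions of (D). Put

$$\rho(t)=\frac{v-b^{\mathrm T}y(t)}{\mu(t)},$$

so that $0\le\rho(t)\le m$ by (2.1). Empty products are taken to be 1.

**Theorem 3.1.** Under (i) and (ii), $a_i(x^*)>0$ exactly for $i\notin I$, and $y_i^*>0$ exactly for $i\in I$. The point $x^*$ is the unique maximizer of $\prod_{i\notin I}a_i(x)$ on $\widehat X$, and $y^*$ is the unique maximizer of $\prod_{i\in I}y_i$ on $\widehat Y$.

**Proof:** For $x\in\widehat X$ and $y\in\widehat Y$, the identities (2.3) become

$$\sum_{i\notin I}\frac{a_i(x)}{s_i(t)}=\rho(t),\qquad \sum_{i=1}^m\frac{y_i}{y_i(t)}=m-\rho(t). \tag{3.1}$$

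The first gives $a(x)\le m\,s(t)$, and in the limit $a(x)\le m\,a(x^*)$. As $x\in\widehat X$ is arbitrary, $a_i(x^*)>0$ for all $i\notin I$. By (1.1), every $y\in\widehat Y$ therefore vanishes outside $I$.

Taking $x=x^*$ in (3.1) shows that $\rho(t)\to m-l$. Taking $y=y^*$ then shows that $y^*$ has exactly $l$ positive components, which must be those indexed by $I$. We may now let $t\uparrow v$ in (3.1) for arbitrary optimum $x$ and $y$:

$$\sum_{i\notin I}\frac{a_i(x)}{a_i(x^*)}=m-l,\qquad \sum_{i\in I}\frac{y_i}{y_i^*}=l.$$

Each sum equals the number of its terms. Hence the product of its terms is at most 1, with equality only if all of them equal 1. Equality thus means $a(x)=a(x^*)$, that is $x=x^*$, in the first case, and $y=y^*$ in the second. □

## 4. Estimating the Optimum Value under Degeneracy

Formula (4.1) below is stated in [6, Theorem 7.2] for the case where at most one of (P) and (D) is degenerate, and is conjectured there in general. It can also be deduced from the known limiting behaviour of the central path. Here it takes only a few more lines.

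**Theorem 4.1.** Under (i) and (ii), with no restriction on degeneracy,

$$\lim_{t\uparrow v}\frac{c^{\mathrm T}x(t)-v}{v-t}=\frac{l}{m+1-l}. \tag{4.1}$$

Moreover, as $t\uparrow v$,

$$\frac{(m+1-l)\,c^{\mathrm T}x(t)+l\,t}{m+1}=v+O\big((v-t)^2\big). \tag{4.2}$$

**Proof:** By (3.1) with $x=x^*$,

$$m-l-\rho(t)=\sum_{i\notin I}\frac{s_i(t)-a_i(x^*)}{s_i(t)}=O(v-t),$$

because the numerators are $O(v-t)$ by (2.5) and the denominators have positive limits. By (2.1),

$$c^{\mathrm T}x(t)-v=(m-\rho(t))\,\mu(t),\qquad v-t=(1+\rho(t))\,\mu(t).$$

Dividing and letting $t\uparrow v$ gives (4.1). The left side of (4.2) equals

$$t+(m+1-l)\mu(t)=v+(m-l-\rho(t))\,\mu(t),$$

and $0<\mu(t)\le v-t$. This proves (4.2). □
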